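# Exact Limits on the Variation of a Completely Unknown Control Matrix in Sampled-Data MRAC of Slow MIMO Plants with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an unknown control matrix may change if model reference adaptive control (MRAC) is to remain possible. The controller has $m$ inputs to choose, sampling period $h$ and delay $D=dh$. The plant is matched and slow: its remaining uncertainty grows at most linearly, with a gain that is small compared with $1/h$. For every compact shift-invariant class of control matrix trajectories, we give a necessary and sufficient condition for a randomized controller to achieve mean-square exponential model following, up to a residual proportional to $h$ and the noise level. The condition is that no probability law on the class makes a combination of the rows of the matrix unpredictable in the mean across the delay. For matrices with a known bound on their norm and on the norm of their inverse, we obtain three limits.

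1) Hidden switching can be handled if and only if the average dwell time exceeds $D+h$. For deterministic controllers the threshold is $D+mh$.
2) For $m\ge2$, the critical relative speed of continuous variation tends to $\pi/D$ as $h\to0$.
3) Band-limited variation below the Nyquist frequency can be handled for every $m$ and $D$. For $m\ge2$ this frequency cannot be raised in general.

No excitation condition is assumed.

## I. Introduction

Adaptive laws usually rely on some knowledge of the direction in which the control acts. When the control matrix is constant, this knowledge can be replaced by a search, as in Nussbaum's design [3], or by identification. When the matrix keeps changing, what has been learned becomes outdated, and the controller has to keep up with the plant.

Glushchenko and Lastochkin [1] studied MRAC of multi-input multi-output (MIMO) plants with matched uncertainty, unknown switching instants and a completely unknown control matrix. They proved exponential convergence between switches, provided that the regressor is finitely exciting after every switch and the state does not escape meanwhile. For linear plants, global exponential stability was obtained in [2], again under excitation after every switch. These assumptions give the controller time to identify each mode. They leave open how much time between switches is really needed.

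Other designs give sufficient conditions. Time-varying control directions are handled by sufficiently fast probing in [4] and by sufficiently fast dither in [5]. The data-driven controllers of [6], [7] need sufficiently slow switching. For known modes, arbitrary hidden switching can prevent stabilization at any finite data rate [8], and sampled mode information can be useless if the dwell time does not exceed the sampling period [9].

The limits of feedback itself have been studied for the size and growth of an unknown drift [10]–[12]. They have also been studied for parameters with a prescribed random model, such as a finite Markov chain [13] or independent gains [14], [15]. To our knowledge, no exact condition is available for a control matrix that ranges over a general class of trajectories.

The aim of this study is to find that condition for slow matched plants under sampling and delay. The contribution is threefold:

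- **C1.** A necessary and sufficient condition is proved for every compact shift-invariant class of control matrix trajectories, for randomized controllers and mean-square error (Theorem 1).
- **C2.** For switched matrices with bounded norm and inverse, the critical average dwell time is found exactly, with and without randomization (Theorem 2).
- **C3.** Under the same bounds, the critical bandwidth of continuous variation is found, and so is its critical speed in the limit of fast sampling (Theorem 3).

Several tools are borrowed. Working along one direction of the error at a time is Blackwell's approachability argument [16]. The duality in Theorem 1 is that of the fundamental theorem of asset pricing; see [17] for a model-free version and [18] for delayed information. The growing inputs in Theorem 2 are a gambler's doubling scheme, close in spirit to [3]. Theorem 3 uses an inequality of Fejér [19] and the classical predictability of oversampled signals [20].

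Section II states the problem. Section III presents the controller and the theorems, Section IV gives an example, and Section V concludes. All proofs are in the Appendix.

### A. Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The coordinate vectors are $\mathbf e_j$. The period $h>0$ and the integer $d\ge0$ are given, and $D=dh$.

**Definition 1.** *A class is a nonempty set $\mathcal L$ of measurable functions $\Lambda:\mathbb R\to\mathbb R^{m\times m}$ with $\|\Lambda(t)\|\le K$ that is weak-\* compact and invariant under time shifts by $\pm h$.*

For $\Lambda\in\mathcal L$ and a unit vector $q$, put

$$
\bar\Lambda_k=\frac1h\int_{kh}^{(k+1)h}\Lambda(t)\,dt,\qquad g(t)=\Lambda^{\rm T}(t)q,\qquad g_k=\bar\Lambda_k^{\rm T}q .
$$

The interval $[kh,(k+1)h)$ is called sample $k$. A class is a compact metrizable space, and each $\bar\Lambda_k$ is continuous on it.

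**Definition 2.** *A Borel probability measure $\mu$ on $\mathcal L$ is a hiding law if there is a unit vector $q$ such that*

$$
\mathbb E_\mu\big[\,g_k\mid\bar\Lambda_0v_0,\dots,\bar\Lambda_{k-d-1}v_{k-d-1}\big]=0\tag{1}
$$

*for all $k\ge0$ and all fixed vectors $v_j\in\mathbb R^m$. For $k\le d$ the expectation is unconditional.*

**Lemma 1** (Fejér [19]). *If $\sum_{|j|\le d}R(j)e^{\mathrm ij\omega}\ge0$ for all $\omega$, and $R(j)=0$ for $|j|>d$, then $|R(1)|\le R(0)\cos\frac{\pi}{d+2}$.*

## II. Problem Statement

Consider the plant and the reference model

$$
\dot x=A(t)x+B(t)\big(u+\vartheta^{\rm T}(t)\Psi(x)\big)+B_{ref}w(t),\tag{2}
$$

$$
\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r(t).\tag{3}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $A_{ref}$ is Hurwitz, $\operatorname{rank}B_{ref}=m$, and $\Psi$ is locally Lipschitz. The functions $A,B,\vartheta,w,r$ are bounded and measurable. The controller does not know $A,B,\vartheta,w$ or $\Psi$.

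**Assumption 1.** *$A(t)=A_{ref}+B_{ref}F(t)$ and $B(t)=B_{ref}\Lambda(t)$, where $\Lambda$ belongs to a known class $\mathcal L$.*

For invertible $\Lambda$ these are the matching conditions of [1], with ideal gains $K^r=\Lambda^{-1}$ and $K^x=-\Lambda^{-1}F$.

Let $A_{ref}^{\rm T}P+PA_{ref}=-I$ and $C=(B_{ref}^{\rm T}PB_{ref})^{-1}B_{ref}^{\rm T}P$. Define $e_{ref}=x-x_{ref}$ and $s=Ce_{ref}$. Then

$$
\dot s=\Lambda(t)u+\varphi,\qquad \varphi=CA_{ref}e_{ref}+Fx+\Lambda\vartheta^{\rm T}\Psi(x)+w-r.\tag{4}
$$

**Assumption 2.** *$|\varphi|\le L|e_{ref}|+\bar\varphi$ for all $t$ and $x$.*

This holds whenever $\Psi$ grows at most linearly. The rate of change of $F$ and $\vartheta$ is not restricted.

The controller knows $x_{ref}$ and receives $y_k=x(kh)+\nu_k$, where $|\nu_k|\le\delta$. On sample $k$ it applies a constant input $u_k$, which is a Borel function of $y_0,\dots,y_{k-d}$ and a random seed. The plant data and the noise do not depend on the seed. A controller that does not use the seed is *deterministic*.

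**Goal.** *For all $t\ge0$, ensure that*

$$
\|e_{ref}(t)\|_2+h\|u(t)\|_2\le c_1\big(e^{-c_2t}|e_{ref}(0)|+h\bar\varphi+\delta\big).\tag{5}
$$

We call $\mathcal L$ *solvable* if, for every reference model, there are $\varepsilon,c_1,c_2>0$ and one controller that achieves (5) for all initial states, all $\bar\varphi,\delta$, and all plants that satisfy Assumptions 1 and 2 with

$$
Lh\le\varepsilon.\tag{6}
$$

Condition (6) is what we mean by a slow plant. The class is *deterministically solvable* if the controller can be chosen deterministic. In that case (5) is a sure bound.

The negative results use the test plant

$$
\dot x=\Lambda(t)u+q,\qquad x(0)=0,\qquad y_k=x(kh),\qquad |q|=1.\tag{7}
$$

It is the case $n=m$, $A_{ref}=-I$, $B_{ref}=F=I$, $\vartheta=0$, $r=0$, $x_{ref}=0$, $w=q$. Here $L=0$, so (6) holds for every $\varepsilon$.

Three classes are studied in detail. In each of them $\|\Lambda(t)\|\le K$ and $\|\Lambda^{-1}(t)\|\le K$, where $K\ge1$ is arbitrary. No sign, definiteness or structure is assumed.

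- $\mathcal L_{sw}(\tau_a)$: $\Lambda$ is piecewise constant, with at most $N_0+\ell/\tau_a$ switches in every open interval of length $\ell$. The constant $N_0\ge1$ is arbitrary.
- $\mathcal L_{sp}(\rho)$: $\Lambda$ is Lipschitz, and $\|\Lambda^{-1}\dot\Lambda\|\le\rho$ almost everywhere.
- $\mathcal L_{bl}(\Omega)$: the distributional Fourier transform of $\Lambda$ is supported in $[-\Omega,\Omega]$.

The first is compact by Helly's selection theorem. The other two are compact by the Arzelà–Ascoli theorem, together with Bernstein's inequality in the last case.

## III. Main Result

The controller is assembled from finite experiments, each of which pushes $s$ against a given direction.

**Definition 3.** *A plan for a unit vector $q$ consists of numbers $N,G,\gamma>0$ and finitely many Borel rules, one of which is drawn uniformly at random. A rule produces vectors $v_0,\dots,v_{N-1}$ with $|v_k|\le G$. The vector $v_k$ depends only on the responses*

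$$
\eta_j=\bar\Lambda_jv_j+\xi_j,\qquad j\le k-d-1.
$$

*The cost of the plan must satisfy*

$$
J:=\sup_{|\xi_j|\le\gamma}\ \sum_{k<N}g_k^{\rm T}v_k,\qquad \mathbb EJ\le-1\quad\text{for every }\Lambda\in\mathcal L.\tag{8}
$$

*A plan with a single rule is deterministic.*

Suppose that every unit vector has a plan. A plan for $q$ still has $\mathbb EJ\le-\frac12$ for every direction within distance $1/(2KGN)$ of $q$. Since the sphere is compact, finitely many plans serve all directions in this weaker sense. After padding with zeros, they share the same $N,G,\gamma$. Put $b=KGN\ge1$ and $\kappa=1/(2b^2)$.

The controller works in rounds of $N+d$ samples. Let $\hat s_k=C(y_k-x_{ref}(kh))$. In a round that starts at sample $k_0$, it selects a plan serving the direction of $\hat s_{k_0}$, makes a fresh draw, and sets

$$
\sigma=\kappa|\hat s_{k_0}|,\qquad u_{k_0+d+k}=\frac{\sigma}{h}v_k,\qquad \eta_k=\frac{\hat s_{k_0+d+k+1}-\hat s_{k_0+d+k}}{\sigma}.\tag{9}
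$$

The input is zero on the first $d$ samples of the round, and on the whole round if $\hat s_{k_0}=0$. By Definition 3, this law respects the delay.

**Proposition 1.** *If every unit vector has a plan, then $\mathcal L$ is solvable by the controller (9). If the plans are deterministic, so is the controller. The constants $\varepsilon$ and $c_1$ depend only on the reference model, on $d$, and on the rescaled class $\{\Lambda(h\,\cdot):\Lambda\in\mathcal L\}$.*

A hiding law turns out to be the only obstruction to the existence of plans.

**Theorem 1.** *A class $\mathcal L$ is solvable if and only if it carries no hiding law. If it carries one, with direction $q$, then every controller applied to (7) satisfies*

$$
\sup_{\Lambda\in\mathcal L}\ \max_{j\le k}\ \mathbb E|x(jh)|\ge kh\qquad\text{for all }k.\tag{10}
$$

So there are only two cases. Either the exponential estimate (5) can be achieved, or no feedback improves on the open-loop drift of (7) in the worst case.

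The following properties help to rule out hiding laws.

**Proposition 2.** *Every hiding law satisfies, for each fixed $v$,*

$$
\mathbb E_\mu\big[g_k^{\rm T}v\mid g_0^{\rm T}v,\dots,g_{k-d-1}^{\rm T}v\big]=0.\tag{11}
$$

*If a hiding law exists, then there is one that is invariant under the shift by $h$. Such a law satisfies*

$$
\mathbb E_\mu|g_1-g_0|^2\ge4\sin^2\!\Big(\frac{\pi}{2(d+2)}\Big)\,\mathbb E_\mu|g_0|^2.\tag{12}
$$

We can now answer the question about the switched plants of [1].

**Theorem 2.** *For all $m\ge1$, $K\ge1$ and $N_0\ge1$:*

1) *$\mathcal L_{sw}(\tau_a)$ is solvable if and only if $\tau_a>D+h$;*
2) *$\mathcal L_{sw}(\tau_a)$ is deterministically solvable if and only if $\tau_a>D+mh$.*

The switches need not occur at sampling instants, and they are never detected. For continuous variation the limits are as follows.

**Theorem 3.** *For all $m\ge1$ and $K\ge1$:*

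1) *$\mathcal L_{sp}(\rho)$ is solvable if $\rho(D+3h)\le\pi$. It is not solvable if $m\ge2$ and $\rho D\ge\pi$.*
2) *If $D>0$ and $\rho D<\pi$, there are arbitrarily small periods $h=D/d$ for which $\mathcal L_{sp}(\rho)$ is deterministically solvable.*
3) *$\mathcal L_{bl}(\Omega)$ is deterministically solvable for every $d$ if $\Omega h<\pi$. It is not solvable if $m\ge2$, $\Omega h>\pi$ and $K^2\ge\pi/(\Omega h-\pi)$.*

A controller that uses the most recently measured direction pushes the wrong way once the matrix rotates by more than a quarter turn during the delay. Theorem 3 shows that the true limit is half a turn.

**Remark 1.** The number $\varepsilon$ in (6) does not change when $h$, $D$ and the time scale of $\Lambda$ are shortened in the same proportion. Hence the theorems apply to any given $L$ once these times are short enough. Some bound on $Lh$ is known to be needed for sampled control of nonparametric uncertainty [11]. Near the thresholds, our $\varepsilon$ may be very small and $c_1$ very large.

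**Remark 2.** The negative statements of Theorems 2 and 3 hold for every reference model, including those with $n>m$. The choice $F=-CA_{ref}$, $\vartheta=0$, $r=0$, $x_{ref}=0$, $w=q$ gives $\dot s=\Lambda u+q$ with $L=0$. Under each hiding law constructed in the Appendix, $g_k$ has zero mean given the whole path of $\Lambda$ before time $(k-d)h$, so the extra state components are of no help. The construction for deterministic controllers applies unchanged.

**Remark 3.** Unlike [1], [2], we do not claim parameter convergence. Estimate (5) gives global exponential convergence of the error to zero when $\bar\varphi=\delta=0$. Otherwise it leaves the stated residual.

## IV. Numerical Example

The figures below are computed directly, and no simulation is involved. Take $m=2$, $h=10$ ms and $D=30$ ms.

| Variation | Solvable | Not solvable |
|---|---|---|
| Switching, deterministic controller | $\tau_a>50$ ms | $\tau_a\le50$ ms |
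| Switching, randomized controller | $\tau_a>40$ ms | $\tau_a\le40$ ms |
| Relative speed | $\rho\le52.3\ \mathrm s^{-1}$ | $\rho\ge104.8\ \mathrm s^{-1}$ |
| Bandwidth | below 50 Hz | above 50 Hz, for large $K$ |

Next we give an explicit plan for a class that switches at every sample. Let $d=1$. Let $\Lambda$ be a planar rotation that is constant on each sample and turns by at most $55^\circ$ at each sampling instant. Any nonzero input reveals the current rotation.

The certainty-equivalence choice is $v_k=-g_{k-2}$. Under steady rotation by $55^\circ$ it costs $-\cos110^\circ\approx0.34$ per sample, so it increases the error. Consider instead

$$
v_k=-(g_{k-2}-g_{k-3}+\dots\pm g_0).
$$

Expanding the inequality $|\sum_{k<N}(-1)^kg_k|^2\ge0$ gives

$$
\sum_{k<N}g_k^{\rm T}v_k\le\frac N2-(N-1)\cos55^\circ .
$$

For $N=10$ the right side is below $-0.16$. Replacing very short $v_k$ by small probes and rescaling yields a deterministic plan. The class is therefore solvable by Proposition 1.

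## V. Conclusion

For slow matched plants under sampling and delay, randomized mean-square model following is possible exactly when the class of control matrices carries no hiding law. For switched matrices the critical average dwell time is $D+h$, and it is $D+mh$ for deterministic controllers. For continuous variation with at least two inputs, the limits are the Nyquist frequency and, under fast sampling, half a turn per delay.

Two problems remain open: the exact limits for plants that violate (6), and the best constants in (5) near the thresholds.

## Appendix

Throughout, $c$ denotes a positive constant that may change from line to line.

### Proof of Proposition 1

Consider a round $[t_0,t_0+T]$, where $T=(N+d)h$. Write $\hat s$ for the measurement at $t_0$, and put

$$
\Xi=\int_{t_0}^{t_0+T}|\varphi|\,dt+2\|C\|\delta .
$$

Number the samples as in the plan, which is allowed by shift invariance. By (4) and (9), $s(t_0+T)$ differs from $\hat s+\sigma\sum_k\bar\Lambda_kv_k$ by at most $\Xi$. If $\sigma>0$, the response errors satisfy $|\xi_k|\le\Xi/\sigma$.

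Suppose that $\Xi<\gamma\sigma$. Let $J$ be the cost in the direction $\hat s/|\hat s|$. Then

$$
\Big|\hat s+\sigma\sum_k\bar\Lambda_kv_k\Big|^2\le\chi^2|\hat s|^2,\qquad \chi^2:=1+2\kappa J+\kappa^2b^2 .
$$

Since $|J|\le b$, we have $\frac12\le\chi\le\frac32$. Given the past, the mean of $\chi^2$ over the fresh draw is at most

$$
1-\kappa+\kappa^2b^2=1-\kappa/2=:\alpha^2<1.
$$

If $\hat s=0$, put $\chi=0$. If $\Xi\ge\gamma\sigma$, then $|\hat s|\le\Xi/(\gamma\kappa)$, and so $|s(t_0+T)|\le c\,\Xi$. In all cases,

$$
|s(t_0+T)|\le\chi|s(t_0)|+c\,\Xi,\qquad |s(t)|+h|u(t)|\le c\big(|s(t_0)|+\Xi\big)\tag{A1}
$$

for $t$ in the round. Consequently,

$$
\|s(t_0+T)\|_2\le\alpha\|s(t_0)\|_2+c\|\Xi\|_2.\tag{A2}
$$

Now let $\zeta=e_{ref}-B_{ref}s$. Since $B_{ref}^{\rm T}P\zeta=0$,

$$
\tfrac{d}{dt}\zeta^{\rm T}P\zeta=-|\zeta|^2+2\zeta^{\rm T}PA_{ref}B_{ref}s .
$$

Thus, for some $\lambda_0>0$,

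$$
|\zeta(t)|\le ce^{-\lambda_0t}|e_{ref}(0)|+c\int_0^te^{-\lambda_0(t-\tau)}|s(\tau)|\,d\tau.\tag{A3}
$$

Put $c_2=\min\{\lambda_0/2,\ \ln(1/\alpha)/(2T)\}$ and $\psi(t)=e^{-c_2t}|e_{ref}(0)|+h\bar\varphi+\delta$. The controller does not depend on $\delta$, so we may assume $\delta>0$ and pass to the limit afterwards.

Let $M$ be the supremum of $\|e_{ref}(t)\|_2/\psi(t)$ over finitely many initial rounds. It is finite by Assumption 2 and Gronwall's inequality. In each of these rounds, Minkowski's inequality gives

$$
\|\Xi\|_2\le c(1+LhM)\psi(t_0).
$$

Since $\psi(t+T)\ge\alpha^{1/2}\psi(t)$, iterating (A2) and then using (A1) yields

$$
\|s(t)\|_2+h\|u(t)\|_2\le c(1+LhM)\psi(t).
$$

By (A3) and $c_2\le\lambda_0/2$, a bound of the same form holds for $\|\zeta(t)\|_2$. Hence $M\le c_*(1+LhM)$, where $c_*$ depends only on the reference model, $d$, $K$ and the plans.

Choose $\varepsilon=1/(2c_*)$. Then $M\le2c_*$, whatever the number of rounds, and (5) follows. Definition 3 involves only $d$ and the rescaled class, which proves the last claim. ∎

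### Proof of Theorem 1

By uniqueness of the Fourier transform of a finite signed measure, (1) is equivalent to

$$
\mathbb E_\mu\Big[g_k\exp\Big(\mathrm i\sum_{j=0}^{k-d-1}a_j^{\rm T}\bar\Lambda_jv_j\Big)\Big]=0\quad\text{for all }k,\ a_j,\ v_j.\tag{A4}
$$

*Sufficiency.* Suppose that there is no hiding law, and fix $q$. Let $\mathcal V\subset C(\mathcal L)$ be the linear span of the functions

$$
f(\Lambda)=g_k^{\rm T}v\,\cos\Big(\beta+\sum_{j=0}^{k-d-1}a_j^{\rm T}\bar\Lambda_jv_j\Big),\tag{A5}
$$

where $k,v,\beta,a_j,v_j$ are arbitrary.

Assume that $\mathcal V$ does not meet the open convex cone of strictly negative functions. By the Hahn–Banach theorem, some nonzero continuous functional vanishes on $\mathcal V$ and is negative on this cone. By the Riesz theorem, it is a positive multiple of a probability measure. This measure satisfies (A4), which is a contradiction.

So $\mathcal V$ contains a strictly negative function. Scalar multiples of functions (A5) have the same form, and $\mathcal L$ is compact. Hence there are functions $f_1,\dots,f_I$ of the form (A5) with

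$$
f_1+\dots+f_I\le-2\quad\text{on }\mathcal L.
$$

To each $f_i$, with its parameters $k,v,\beta,a_j,v_j$, assign the following rule. On samples $j\le k-d-1$, apply the probes $\varsigma v_j$, where $\varsigma>0$ is small. On sample $k$, apply

$$
Iv\cos\Big(\beta+\varsigma^{-1}\sum_{j=0}^{k-d-1}a_j^{\rm T}\eta_j\Big).
$$

Apply zero on all other samples.

The cost of this rule is at most $If_i(\Lambda)+c(\varsigma+\gamma/\varsigma)$. Averaging over $i$ gives $\mathbb EJ\le-2+c(\varsigma+\gamma/\varsigma)$. Choose $\varsigma$ and then $\gamma$ small enough for (8). Proposition 1 now applies.

*Necessity.* Let $\mu$ be a hiding law with direction $q$. Draw $\Lambda$ from $\mu$, independently of the seed, and first fix the seed. Put $Y_j=\bar\Lambda_ju_j$. For the plant (7),

$$
x((j+1)h)-x(jh)=h(Y_j+q),
$$

so $u_j$ is a Borel function of $Y_0,\dots,Y_{j-d-1}$. We claim that

$$
\mathbb E[g_k\mid Y_0,\dots,Y_\ell]=0,\qquad \ell=k-d-1.\tag{A6}
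$$

For $\ell<0$ this is (1). For $\ell\ge0$, use regular conditional laws. We show by induction on $j=0,\dots,\ell+1$ that, almost surely and simultaneously for all $a_i,v_i$,

$$
\mathbb E\Big[g_k\exp\Big(\mathrm i\sum_{i=j}^{\ell}a_i^{\rm T}\bar\Lambda_iv_i\Big)\,\Big|\,Y_0,\dots,Y_{j-1}\Big]=0.
$$

For $j=0$ this is (A4). Suppose that it holds for $j$. Given $Y_0,\dots,Y_{j-1}$, the vector $u_j$ is a constant, so we may take $v_j=u_j$. Vary $a_j$ and use Fourier uniqueness. This gives the identity for $j+1$, almost surely for each fixed choice of the remaining parameters. It then holds simultaneously for all rational parameters, and by dominated convergence for all parameters. The case $j=\ell+1$ is (A6).

Now average over the seed as well. By (A6),

$$
\mathbb E\big[g_j^{\rm T}u_j\mathbf 1_{\{|u_j|\le R\}}\big]=0\quad\text{for every }R.
$$

If the left side of (10) is infinite, there is nothing to prove. Otherwise $g_j^{\rm T}u_j=q^{\rm T}Y_j$ is integrable for $j<k$, and letting $R\to\infty$ shows that its mean is zero. Hence $\mathbb E\,q^{\rm T}x(kh)=kh$. This proves (10), which is incompatible with (5). ∎

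### Proof of Proposition 2

Take all $v_j=v$ in (1). Since $g_j^{\rm T}v=q^{\rm T}\bar\Lambda_jv$, the tower property gives (11).

By (A4), the hiding laws with a given direction form a convex, weakly compact set. The shift $\Lambda\mapsto\Lambda(\cdot+h)$ maps this set into itself. Therefore any limit point of the Cesàro averages of the shifts of a hiding law is a shift-invariant hiding law.

For such a law, the sequence $R(j)=\mathbb E_\mu\, g_0^{\rm T}g_j$ is positive semidefinite. Applying (11) to the coordinate vectors shows that $R(j)=0$ for $|j|>d$. Thus $\sum_jR(j)e^{\mathrm ij\omega}\ge0$, and Lemma 1 gives

$$
\mathbb E_\mu|g_1-g_0|^2=2R(0)-2R(1)\ge2\Big(1-\cos\frac{\pi}{d+2}\Big)R(0).
$$

This is (12). ∎

### Proof of Theorem 2

*Statement 1, necessity.* Let $\tau_a\le(d+1)h$. On consecutive blocks of $d+1$ samples, take $\Lambda=\pm I$ with independent fair signs. All these signals belong to $\mathcal L_{sw}(\tau_a)$. The matrix $\bar\Lambda_k$ has zero mean and is independent of the path before time $(k-d)h$. So this is a hiding law.

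*Statement 1, sufficiency.* Let $\tau_a>(d+1)h$, and suppose that $\mu$ is a hiding law. Since $g(t)\ne0$, Fubini's theorem provides a vector $v$ such that, $\mu$-almost surely, $g^{\rm T}(t)v\ne0$ for almost all $t$.

By (11), the variables $\beta_i=(-1)^ig_{i(d+1)}^{\rm T}v$ are martingale differences. A martingale difference cannot be almost surely negative on a past event of positive probability. By induction, the event $\beta_0\ge0,\dots,\beta_I\ge0$ has positive probability for every $I$.

On this event, sample $i(d+1)$ contains a subinterval on which $(-1)^ig^{\rm T}(t)v>0$. There are thus at least $I$ switches in an open interval of length $(I(d+1)+1)h$, so

$$
I\le N_0+(I(d+1)+1)h/\tau_a .
$$

This is false for large $I$. Theorem 1 completes the proof.

*Statement 2, necessity.* Let $\tau_a\le(m+d)h$, and apply any deterministic controller to (7). We construct an orthogonal matrix $\Lambda$ on each block of $m+d$ samples. Number the samples of a block from zero. At its start, $u_0,\dots,u_d$ are already determined.

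For $j=0,\dots,m-2$ in turn, extend $\Lambda$ to a linear isometry from $\operatorname{span}\{u_0,\dots,u_j\}$ into $q^\perp$. This is possible because $\dim q^\perp=m-1$. Step $j$ fixes the trajectory on sample $j$, and hence fixes $u_{j+d+1}$. After these steps, all $m+d$ inputs of the block are determined.

Extend $\Lambda$ further to an isometry of a hyperplane onto $q^\perp$. Choose a unit normal $p$ of this hyperplane with $p^{\rm T}\sum_ju_j\ge0$, and set $\Lambda p=q$. Then $\Lambda$ is orthogonal, and

$$
q^{\rm T}\Lambda\sum_ju_j=p^{\rm T}\sum_ju_j\ge0 .
$$

The resulting signal, extended as a constant to $t<0$, belongs to $\mathcal L_{sw}(\tau_a)$. It gives $q^{\rm T}x(t)\ge t$ at the end of every block, so (5) fails.

*Statement 2, sufficiency.* Let $\tau_a>(m+d)h$. We construct a deterministic plan for $q$. Choose an integer $I$ with

$$
I>N_0+(I(m+d)+1)h/\tau_a,\tag{A7}
$$

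and set

$$
c_0=\frac1{16K^3},\qquad \gamma=\frac{c_0}{K\sqrt m},\qquad a_i=\frac1{c_0}\Big(2+K(i+1)m+K\sum_{j<i}a_j\Big).
$$

The plan consists of frames $i=0,\dots,I$ of $m+d$ samples each. Frame $i$ has a unit vector $p_i$, with $p_0$ arbitrary, and proceeds as follows.

1) On the first sample, apply $a_ip_i$.
2) On the next $m-1$ samples, apply an orthonormal basis $o_1,\dots,o_{m-1}$ of $p_i^\perp$.
3) On the last $d$ samples, apply zero.

Let $\eta^{(0)},\dots,\eta^{(m-1)}$ be the responses in steps 1 and 2. If $q^{\rm T}\eta^{(0)}\le-c_0a_i$, call the frame *successful* and apply zero in all later frames. Otherwise put

$$
\hat g=\sum_{j=1}^{m-1}\big(q^{\rm T}\eta^{(j)}\big)o_j,\qquad p_{i+1}=-\frac{p_i+\hat g}{|p_i+\hat g|}.
$$

The denominator is at least one. The $d$ idle samples make this rule compatible with the delay.

Suppose that no frame is successful. Since $\gamma\le c_0a_i$, the first sample of each frame $i$ has an interior point $t_i$, not a switching instant, with

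$$
g^{\rm T}(t_i)p_i>-2c_0.\tag{A8}
$$

We claim that there is a switch between $t_i$ and $t_{i+1}$. If there is none, $g$ is constant on $[t_i,t_{i+1}]$. Write $g=\beta p_i+g_\perp$ with $g_\perp\perp p_i$. Then

$$
|\hat g-g_\perp|\le c_0/K,\qquad \beta^2+|g_\perp|^2\ge K^{-2},\qquad\beta>-2c_0 .
$$

If $\beta\ge0$, then $\beta+|g_\perp|^2\ge K^{-2}$, because either $\beta\ge1$ or $\beta\ge\beta^2$. If $\beta<0$, then $\beta+|g_\perp|^2\ge K^{-2}-4c_0$. In both cases,

$$
g^{\rm T}(p_i+\hat g)\ge K^{-2}-5c_0\ge\tfrac{11}{16}K^{-2}.
$$

Since $|p_i+\hat g|\le3K$, it follows that $g^{\rm T}p_{i+1}\le-\frac{11}{48}K^{-3}<-2c_0$. This contradicts (A8) for $i+1$ and proves the claim.

There are therefore at least $I$ switches in an open interval of length $(I(m+d)+1)h$, which contradicts (A7). So some frame $i$ is successful. The total cost is then at most

$$
-c_0a_i+\gamma+K(i+1)m+K\sum_{j<i}a_j=-2+\gamma\le-1 .
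$$

Proposition 1 applies. ∎

### Proof of Theorem 3

*Statement 1, sufficiency.* The classes increase with $\rho$, so assume $\rho>0$. Suppose that a hiding law exists, and take a shift-invariant one. Put

$$
\theta=\rho h,\qquad V=\frac1h\,\mathbb E\int_0^h|g|^2dt>0.
$$

We have $|\dot g|=|(\Lambda^{-1}\dot\Lambda)^{\rm T}g|\le\rho|g|$, and $\mathbb E|g(t)|^2$ is $h$-periodic. Apply the Cauchy–Schwarz inequality to $g_1-g_0=h^{-1}\int_0^h\int_t^{t+h}\dot g(\tau)\,d\tau\,dt$, and the Poincaré–Wirtinger inequality to $g-g_0$ on $[0,h]$. This gives

$$
\mathbb E|g_1-g_0|^2\le\theta^2V,\qquad \mathbb E|g_0|^2\ge(1-\theta^2/\pi^2)V .
$$

Let $\beta=\pi/(2(d+2))$. By (12) and $\sin^{-2}\beta\le1+\beta^{-2}$,

$$
\frac1{\theta^2}\le\frac1{\pi^2}+\frac1{4\sin^2\beta}\le\frac{1+\pi^2/4+(d+2)^2}{\pi^2}<\frac{(d+3)^2}{\pi^2}.
$$

So a hiding law forces $\rho(D+3h)>\pi$. Theorem 1 gives the claim.

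*Statement 1, necessity.* Let $m\ge2$ and $\rho D\ge\pi$. Take independent fair signs $\epsilon_j$, $j\in\mathbb Z$. Let $p_j=\mathbf e_1$ for even $j$ and $p_j=\mathbf e_2$ for odd $j$. Define

$$
g(t)=\sum_j\epsilon_jp_j\cos\frac{\pi(t-jD/2)}{D}\ \mathbf 1_{\{|t-jD/2|<D/2\}}.
$$

This unit vector makes successive quarter turns in random directions, at speed $\pi/D$. Let $\Lambda(t)$ be the rotation of the first two coordinates whose first row is $g^{\rm T}(t)$. Then $\Lambda\in\mathcal L_{sp}(\rho)$.

Each sign acts only on an open interval of length $D$. Thus the signs that enter $g_k$ do not enter the path before time $kh-D$. Since $g_k$ is linear in these signs, we have a hiding law with $q=\mathbf e_1$.

*Statement 2.* Since $\rho D<\pi$, there is an integer $d'\ge1$ such that, with $H=D/d'$,

$$
e^{\rho H}-1<2\sin\frac{\pi}{2(d'+2)}.
$$

Put $z_k=g(kH)$. By Gronwall's inequality, $|z_{k+1}-z_k|\le(e^{\rho H}-1)|z_k|$. The proof of Proposition 2, applied to $z_k$, shows that no probability measure on the class satisfies $\mathbb E[z_k\mid z_0,\dots,z_{k-d'-1}]=0$ for all $k\ge0$.

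Apply the separation argument of Theorem 1 to the functions $z_k^{\rm T}v\cos(\beta+\sum_{j=0}^{k-d'-1}a_j^{\rm T}z_j)$. It gives finitely many bounded Lipschitz maps $V_k$ such that

$$
\sum_kz_k^{\rm T}V_k(z_0,\dots,z_{k-d'-1})\le-2\quad\text{on }\mathcal L_{sp}(\rho).
$$

The class is invariant under left multiplication by orthogonal matrices, so the same maps serve every $q$.

Take $h=H/M$ with an integer $M\ge m+1$, so that $d=d'M$. On sample $kM$, apply $V_k(\hat z_0,\dots,\hat z_{k-d'-1})$. On the next $m$ samples, apply $\varsigma\mathbf e_1,\dots,\varsigma\mathbf e_m$, and let $\hat z_k$ consist of the corresponding values $q^{\rm T}\eta/\varsigma$. Apply zero on all other samples.

The last response used on sample $kM$ has index $(k-d'-1)M+m\le kM-d-1$, so the delay is respected. Since $|\dot g|\le K\rho$, the cost is at most $-2+c(\varsigma+h+\gamma/\varsigma)$, with $c$ independent of $M$. Choose $\varsigma$ small, $M$ large and then $\gamma$ small. This is a deterministic plan.

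*Statement 3, sufficiency.* Let $\Omega h<\pi$ and fix $q$. We need two facts.

First, the averages $g_k$ cannot all vanish. Otherwise $\int_0^tg$ would be bounded, of exponential type below $\pi/h$, and zero on $h\mathbb Z$. By the sampling theorem it would vanish identically, contradicting $|g|\ge1/K$. By compactness and shift invariance, there are an integer $M$ and a number $c_0>0$ such that

$$
\sum|g_k|^2\ge c_0\quad\text{over any }M\text{ consecutive samples.}\tag{A9}
$$

Second, let $\beta_k$ be a coordinate of $g_k$. For every $\ell\ge1$ and $\epsilon>0$, there are finitely many real coefficients $\alpha_j$, $j\ge0$, such that

$$
\Big|\beta_{k+\ell}-\sum_j\alpha_j\beta_{k-j}\Big|\le\epsilon\quad\text{for all }k\text{ and all }\Lambda\in\mathcal L_{bl}(\Omega).\tag{A10}
$$

To see this, take a smooth cutoff $\chi$ on the unit circle that equals one near the arc $\{e^{\mathrm i\omega}:|\omega|\le\Omega h\}$ and is supported in a proper closed arc. By Runge's theorem, $z^{-\ell}$ is a uniform limit of polynomials $p(z)=\sum_j\alpha_jz^j$ on a neighborhood of the latter arc. Hence $\chi\,(z^{-\ell}-p)$ tends to zero with all its derivatives, and its Fourier coefficients tend to zero in $\ell^1$. The filter with symbol $(1-\chi)(z^{-\ell}-p)$, where $z$ is the unit delay, annihilates the sequence $\beta_k$. Since $|\beta_k|\le K$, taking real parts gives (A10).

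Build the plan backwards in time. It ends with a window of $M$ samples, preceded by $d$ idle samples. Before these, apply $\mathbf e_m$ long enough to predict the last coordinate of $g_k$ throughout the window by (A10). Before that, apply $\mathbf e_{m-1}$ long enough to predict coordinate $m-1$ on the same window, which is now further ahead. Continue in this way down to $\mathbf e_1$.

Clip the predicted coordinates to $[-K,K]$, and call the resulting vectors $\hat g_k$. For small $\epsilon$ and then small $\gamma$, (A9) gives $\sum g_k^{\rm T}\hat g_k\ge c_0/2$ over the window. Apply $-a\hat g_k$ there. The cost is at most $KN-ac_0/2$, which is below $-1$ for large $a$. Proposition 1 applies.

*Statement 3, necessity.* Let $m\ge2$ and $\Omega h>\pi$. Put $\omega_0=\min\{\Omega-\pi/h,\ \pi/h\}$ and

$$
z(t)=\sqrt{\frac{h}{\pi\omega_0}}\ \frac{d}{dt}\Big(e^{\mathrm i\omega_0t}\sin\frac{\pi t}{h}\Big).
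$$

The frequencies of $z$ lie in $[-\Omega,\Omega]$, and its integral over every sample is zero. Moreover,

$$
|z(t)|^2=\frac{\pi}{\omega_0h}\cos^2\frac{\pi t}h+\frac{\omega_0h}{\pi}\sin^2\frac{\pi t}h\in[K^{-2},K^2].
$$

Let $\Lambda(t)$ act as complex multiplication by $z(t)$ on the first two coordinates and as the identity on the others. Then $\Lambda\in\mathcal L_{bl}(\Omega)$, and $g_k=0$ for all $k$ when $q=\mathbf e_1$. The point mass at $\Lambda$ is a hiding law. ∎
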